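# The Price of Betting in Sequential Kernel Goodness-of-fit Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou & Liu (2024) test goodness of fit by betting on the kernel Stein discrepancy (KSD), and measure power by the asymptotic growth of the wealth. We determine how early such a test can stop. We consider tests that, like theirs, see the target only through its score at the observations and are valid for every target whose score has norm at most one. For alternatives with KSD at least $\epsilon$ and payoff variance at most $\sigma^2$, we find the minimax median stopping time over all dimensions, up to absolute constants. We do so both for arbitrary tests and for tests that bet on one observation per round. The payoff of Zhou & Liu is optimal among the latter, but betting itself is not optimal. At a fixed level and for $\sigma\le\epsilon$, betting needs order $\epsilon^{-4/3}$ observations, whereas a batch KSD test needs order $\epsilon^{-1}$. For a second family of alternatives the gap is unbounded: betting needs at least order $d^{1/3}$ observations in dimension $d$, whereas a test on pairs needs a constant number.

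## 1. Introduction

Stein discrepancies compare data with a density whose normalizing constant is unknown (Chwialkowski et al., 2016; Liu et al., 2016). Zhou & Liu (2024) use them to build a sequential kernel goodness-of-fit test (SKGT), in which a bettor estimates the KSD witness from past data and stakes money on the next observation. They prove that the wealth grows exponentially, at a rate within a constant factor of that of an oracle who knows the witness.

This leaves open whether another payoff, or a test that does not bet, could stop much earlier. In the minimax sense, we show that another payoff cannot, while a test that does not bet can.

**Problem Setup.** Let $\mathcal P_d$ be the set of positive $C^1$ densities $p$ on $\mathbb R^d$ whose score $s_p=\nabla\log p$ satisfies $\sup_z\|s_p(z)\|\le1$. This is Assumption 2.4 of Zhou & Liu. We observe $Z_t\overset{\rm iid}{\sim}q$ and test $H_0:q=p$.

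**Definition 1.1.** A *score-based test* is a stopping time $\tau$ for the filtration generated by $(Z_t,s_p(Z_t))_{t\ge1}$ and an independent random seed. Its rule is the same for all $p\in\mathcal P_d$.

- It has *level* $\alpha$ if $\mathbb P(\tau<\infty)\le\alpha$ whenever $q=p\in\mathcal P_d$.
- It is a *betting test* if $\tau=\inf\{t:\mathcal K_t\ge1/\alpha\}$, where $\mathcal K_0=1$ and $\mathcal K_t$ is computed from the same information. The wealth $\mathcal K_t$ must be a nonnegative supermartingale in this filtration whenever $q=p\in\mathcal P_d$.

Betting tests include the SKGT, as well as versions with learned kernels, nonlinear payoffs or other betting fractions. Some restriction on access to $p$ is needed for a separation, because a martingale can reproduce any test of a single, fully known null.

Throughout, $\alpha\le1/10$ and $u_\alpha=\log(1/\alpha)$. The letters $c,C$ denote positive absolute constants.

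**Limitations of Growth Rates.** Suppose that the KSD is at least $\epsilon$ and that every payoff has variance at most $\sigma^2$. Define
$$
N(\epsilon,\sigma,u)=\frac u\epsilon+\frac{u\sigma^2}{\epsilon^2}+\frac{\sqrt u\,\sigma}{\epsilon^2},
\qquad
B(\epsilon,u)=\frac{u^{2/3}}{\epsilon^{4/3}}. \tag{1}
$$
With $u=u_\alpha$, the minimax median stopping time has order $N$ for score-based tests and order $N+B$ for betting tests (Corollary 3.2).

The first two terms of $N$ are what the growth rate of Zhou & Liu predicts. The third is the cost of an unknown witness, and $B$ is the cost of betting. The last two costs are sublinear in $u$, so no growth rate detects them. At a fixed level, however, $B$ dominates whenever $\sigma\ll\epsilon^{2/3}$. Our hard instances have dimension of order $\sigma^{-2}$, so the separation is a high-dimensional one.

### 1.1. Related Work

Martinez-Taboada & Ramdas (2025) extend sequential KSD testing to unbounded scores using target-specific bounds, and also analyze the growth rate. Such additional information about the target falls outside Definition 1.1. Shekhar & Ramdas (2023) bound the stopping times of betting two-sample tests, and Durand & Wintenberger (2025) bound the rejection times of particular betting procedures. Ram & Ramdas (2026) identify the optimal asymptotic growth rate for general i.i.d. nulls. Our lower bound is nonasymptotic and covers every betting test in Definition 1.1.

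The closest conceptual precedent is Ramdas et al. (2022). They show that supermartingales are powerless for testing exchangeability, because supermartingales remain valid when the null is switched adaptively. Saha & Ramdas (2024) restore power there by betting on pairs. We use the switching idea in a problem where betting is consistent, and compute its cost. Our nulls adapt the lamination construction from the calculus of variations (Müller, 1999).

The closest precedent for our batch test is Blanchard & Fermanian (2023), who calibrate tests of a Hilbert-space mean by estimating norms of its covariance. Gogolashvili (2026) identifies the Hilbert–Schmidt scale for minimax KSD estimation. We also use cross statistics (Kim & Ramdas, 2024), the second-moment method (Ingster & Suslina, 2003), and the observation that a regression can be detected before it can be learned (Kong & Valiant, 2018).

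## 2. Limits of Testing by Betting

**Kernel Stein Discrepancy.** We keep the kernel conditions of Zhou & Liu.

**Assumption 2.1.** The kernel $k$ is nonnegative, $C_0$-universal and $C^2$. For all $x$, it satisfies $k(x,x)\le1$ and $\sum_i\partial_{x_i}\partial_{y_i}k(x,y)|_{y=x}\le1$.

Put $\xi_p(z,\cdot)=s_p(z)k(z,\cdot)+\nabla_zk(z,\cdot)$ and $X_t=\xi_p(Z_t,\cdot)/2$. Then $\|X_t\|\le1$ in the product RKHS, and $\mathbb EX_t=0$ under $H_0$ (Zhou & Liu, 2024, proof of Theorem 2.5). Define
$$
S_p(q)=2\|\mathbb E_qX_1\|,\qquad \sigma_p^2(q)=\sup_{\|g\|\le1}\operatorname{Var}_q\langle g,X_1\rangle\le1.
$$
The SKGT uses the payoff $f_t=\langle\hat g_t,X_t\rangle$, where $\hat g_t$ is the unit vector along $X_1+\dots+X_{t-1}$, or zero if this sum vanishes. Its wealth is $\mathcal K_n=\prod_{t\le n}(1+\lambda_tf_t)$.

**A Hard Family.** For $d\ge1$ and $0<\epsilon\le1/6$, let
$$
p(z)\propto e^{-\frac12\sqrt{d^2+\|z\|^2}},\qquad q_\theta(z)\propto p(z)e^{\langle\theta,z\rangle},\qquad \theta\in\Theta=\{\pm\epsilon/\sqrt d\}^d. \tag{2}
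$$
This target satisfies $\|s_p\|\le1/2$.

**Proposition 2.2.** *The Gaussian kernel $e^{-\|x-y\|^2/(2b^2)}$ with any $b\ge d$ satisfies Assumption 2.1. For this kernel and every $\theta\in\Theta$,*
$$c\epsilon\le S_p(q_\theta)\le\epsilon,\qquad \sigma_p^2(q_\theta)\le C/d.$$

**Theorem 2.3.** *Suppose that a level-$\alpha$ score-based test, run with the target in (2), satisfies $\mathbb P_{q_\theta}(\tau\le n)\ge1/2$ for all $\theta\in\Theta$. Then:*

1. *$n\ge c\,N(\epsilon,d^{-1/2},u_\alpha)$.*
2. *If it is a betting test, then also $n\ge c\,B(\epsilon,u_\alpha)$.*

*Proof sketch.* Suppose that $\log(r/p)$ is $\eta$-Lipschitz. Rounding this function to a fine staircase produces a null whose density is almost $r$, but whose score equals $s_p$ on all but an $O(\eta)$ fraction of its mass. An observation from $r$ therefore yields only $O(\eta)$ evidence.

Against an arbitrary test we take $r=q_\theta$ and $\eta=\epsilon$. A bettor must be fair against a newly chosen null in every round, so we may instead take $r$ to be the predictive density under a uniform prior on $\Theta$. During the first $n$ rounds this gives $\eta\lesssim\epsilon^2\sqrt n$. The bettor's total evidence is then $O(\epsilon^2n^{3/2})$. □

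**Optimality of the KSD Payoff.** The SKGT attains this bound, for all targets and kernels under consideration.

**Theorem 2.4.** *Let Assumption 2.1 hold, $p\in\mathcal P_d$ and $\epsilon,\sigma\in(0,1]$. If $S_p(q)\ge\epsilon$ and $\sigma_p(q)\le\sigma$, then with probability at least $9/10$ the SKGT stops by time $C\{N(\epsilon,\sigma,u)+B(\epsilon,u)\}$, where:*

1. *$u=u_\alpha$ for a constant betting fraction depending only on $(\epsilon,\sigma,\alpha)$;*
2. *$u=\log(1/(\alpha\epsilon))$ for the Online Newton Step (ONS) fractions of Cutkosky & Orabona (2018), which need no tuning.*

The proofs are in Appendix A.1.

**Remark 2.5.** After their Theorem 2.5, Zhou & Liu state a growth rate of at least $S_p(q)/8$ for every alternative. Their theorem gives a rate of this order when $\sigma_p^2(q)\lesssim S_p(q)$, and some such restriction is necessary. Indeed, $\mathcal K_t\prod_{i\le t}(p/q)(Z_i)$ is a nonnegative supermartingale under $q$, so the rate is at most $\mathrm{KL}(q\|p)$. For (2) with $d=1$, this is $O(\epsilon^2)$ by Lemma A.3.

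## 3. Alternative Sequential Tests

We now construct tests that escape the second part of Theorem 2.3. The proofs are in Appendix A.2.

### 3.1. A Corrected Batch Test

From $2n$ observations, compute
$$
U_n=\sum_{i\le n<l\le2n}\langle X_i,X_l\rangle,\qquad V_n=\sum_{i\le n<l\le2n}\langle X_i,X_l\rangle^2,
$$
and let $\Lambda_n$ be the largest eigenvalue of $(\langle X_i,X_l\rangle)_{i,l\le n}$. These quantities depend only on the Stein kernel matrix. For a sufficiently large absolute constant $C_*$, consider the event
$$
U_n>C_*\big(\sqrt{uV_n}+u\Lambda_n+u^2\big). \tag{3}
$$

**Algorithm 1** (Corrected batch KSD test). For $j=1,2,\dots$, wait until time $2^{j+1}$. Reject $H_0$ and stop if (3) holds with $n=2^j$ and $u=\log(j(j+1)/\alpha)$.

These are the Bonferroni weights of the baseline in Zhou & Liu, applied on a doubling schedule.

**Theorem 3.1.** *Let Assumption 2.1 hold, $p\in\mathcal P_d$ and $\epsilon,\sigma\in(0,1]$.*

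1. *Under $H_0$, event (3) has probability at most $e^{-u}$ for all $n\ge1$ and $u\ge1$. Hence Algorithm 1 has level $\alpha$.*
2. *If $S_p(q)\ge\epsilon$ and $\sigma_p(q)\le\sigma$, then (3) has probability at least $9/10$ whenever $u\ge1$ and $n\ge CN(\epsilon,\sigma,u)$. With the same probability, Algorithm 1 stops by time $CN(\epsilon,\sigma,u_\alpha+\log\log(e/\epsilon))$.*

Let $n_{\rm all}$ be the least $n$ with the following property. For every $d$ and every kernel satisfying Assumption 2.1, some level-$\alpha$ score-based test has $\mathbb P_q(\tau\le n)\ge1/2$ for all $p\in\mathcal P_d$ and all $q$ with $S_p(q)\ge\epsilon$ and $\sigma_p(q)\le\sigma$. Define $n_{\rm bet}$ in the same way for betting tests.

**Corollary 3.2.** *For $0<\epsilon\le c$ and $0<\sigma\le1$, up to absolute constants,*
$$
n_{\rm all}\asymp N(\epsilon,\sigma,u_\alpha),\qquad n_{\rm bet}\asymp N(\epsilon,\sigma,u_\alpha)+B(\epsilon,u_\alpha).
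$$

*Proof.* For the upper bounds, use a single check of (3) and Theorem 2.4(1), respectively. For the lower bounds, apply Proposition 2.2 and Theorem 2.3 with $d=\lceil C/\sigma^2\rceil$ and with $\epsilon$ multiplied by a constant. □

### 3.2. Betting on Pairs

Corollary 3.2 implies $n_{\rm bet}\lesssim n_{\rm all}^{4/3}$. No bound of this kind holds for general families of alternatives.

**Theorem 3.3.** *There is an absolute integer constant $\kappa$ with the following property. For each $m\ge4$ and $d=(\kappa+1)m$, there are a target $p\in\mathcal P_d$ and a family $\mathcal Q$ of nondegenerate Gaussian laws such that:*

1. *A level-$\alpha$ score-based test has $\mathbb E_q\tau\le4\log(3/\alpha)$ for all $q\in\mathcal Q$.*
2. *Every betting test with $\mathbb P_q(\tau\le n)\ge1/2$ for all $q\in\mathcal Q$ has $n\ge c\min\{d,\,d^{1/3}u_\alpha^{2/3}\}$.*

The test in part 1 places one bet on each pair of observations. Its wealth is required to be a supermartingale only along even times, so it need not be a betting test in the sense of Definition 1.1.

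## 4. Conclusion

For score-based tests valid under the bounded-score assumption, the KSD payoff of Zhou & Liu is minimax optimal among betting tests. Requiring a fair bet on every observation adds $\epsilon^{-4/3}\log^{2/3}(1/\alpha)$ to the minimax stopping time, and a corrected batch test avoids this term. Our results concern orders of magnitude. We have not optimized the constants or evaluated $C_*$ numerically, and we make no claim about performance at small sample sizes.

## A. Proofs

### A.1. Proofs for Section 2

*Proof of Proposition 2.2.* The Gaussian kernel is $C_0$-universal, and its mixed derivatives on the diagonal sum to $d/b^2\le1$. Since $s_{q_\theta}=s_p+\theta$, integration by parts gives $\mathbb E_{q_\theta}\xi_p(Z,\cdot)=-\theta\,\mathbb E_{q_\theta}k(Z,\cdot)$. Thus $S_p^2(q_\theta)=\epsilon^2\mathbb Ek(Z,Z')$, where $Z'$ is an independent copy of $Z$. By Jensen's inequality and Lemma A.3,
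$$1\ge\mathbb Ek(Z,Z')\ge e^{-\mathbb E\|Z-Z'\|^2/(2b^2)}\ge c.$$

We have $\|\nabla s_p\|_{\rm op}\le1/(2d)$. By the product rule, the derivative of $z\mapsto\xi_p(z,\cdot)$ in any unit direction has norm at most
$$\frac1{2d}+\frac1{2b}+\frac{\sqrt{d+2}}{b^2}\le\frac3d.$$
Every payoff is therefore $(3/d)$-Lipschitz, and Lemma A.3 bounds its variance by $C/d$. □

*Proof of Theorem 2.3.* Let $\mathbb Q$ be the law of the data when $\theta$ is uniform on $\Theta$, and let $\psi$ be as in Lemma A.3. We use $\log(1/(4\alpha))\ge u_\alpha/3$.

**1.** Lemma A.1(a), with $v(z)=\langle\theta,z\rangle$, gives $1/2\le\alpha e^{6n\epsilon}$. Hence
$$n\ge cu_\alpha/\epsilon. \tag{4}$$

Let $L_n$ be the likelihood ratio of $\mathbb Q$ to $p^{\otimes n}$ on the first $n$ observations. For independent uniform $\theta,\theta'$,
$$
\mathbb E_pL_n^2=\mathbb E\exp\big(n[\psi(\|\theta+\theta'\|^2)-2\psi(\epsilon^2)]\big).
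$$
By Taylor's theorem and Lemma A.3, the bracket is at most $2\psi'(0)\langle\theta,\theta'\rangle+Cd\epsilon^4$. Therefore
$$
\mathbb E_pL_n^2\le e^{Cnd\epsilon^4}\cosh(Cn\epsilon^2)^d\le\exp\big(Cd\min\{n\epsilon^2,n^2\epsilon^4\}\big).
$$
Cauchy–Schwarz gives $1/4\le\alpha\,\mathbb E_pL_n^2$. It follows that $n\ge cu_\alpha/(d\epsilon^2)$ and $n\ge c\sqrt{u_\alpha/d}/\epsilon^2$. Together with (4), this proves part 1.

**2.** Let $c_1\le1$ be a small constant. If $n>c_1\epsilon^{-2}$, then (4) gives $n=n^{2/3}n^{1/3}\ge cB(\epsilon,u_\alpha)$. We may therefore assume $n\le c_1\epsilon^{-2}$.

Put $T_t=Z_1+\dots+Z_t$ and $\ell(y)=\sum_i\log\cosh(\epsilon y_i/\sqrt d)$. Under $\mathbb Q$, the conditional density of $Z_t$ given the past is
$$
r_t(z)=p(z)\exp\{\ell(T_{t-1}+z)-\ell(T_{t-1})-\psi(\epsilon^2)\}.
$$
From $\tanh^2x\le2\log\cosh x\le x^2$ we obtain
$$
0\le\ell(y)\le\frac{\epsilon^2\|y\|^2}{2d},\qquad\|\nabla\ell(y)\|^2\le\frac{2\epsilon^2}{d}\ell(y). \tag{5}
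$$
Condition on $\theta$ and apply Kolmogorov's maximal inequality, Lemma A.3 and $n\epsilon\le\sqrt n$. With probability at least $3/4$, we have $\max_{t\le n}\|T_t\|\le Cd\sqrt n$. On this event, $\ell(T_t)\le L:=C\epsilon^2dn$ for all $t\le n$.

Define
$$v_t(z)=\min\{\ell(T_{t-1}+z),L\}-\ell(T_{t-1})-\psi(\epsilon^2).$$
This function is bounded. By (5), it is $\eta$-Lipschitz with $\eta=\epsilon\sqrt{2L/d}=C\epsilon^2\sqrt n$, and $\eta\le1/6$ when $c_1$ is small. Moreover, $pe^{v_t}\le r_t$, with equality at $Z_t$ on the event above. Lemma A.2 with $\delta=0$ gives
$$\tfrac12-\tfrac14\le\alpha\exp(C\epsilon^2n^{3/2}),$$
which proves part 2. □

*Proof of Theorem 2.4.* Put $\mu=\mathbb EX_1$ and $a=\|\mu\|\ge\epsilon/2$. For a large constant $A$, let $n=\lceil A(N+B)\rceil$ and $H=\min\{n\epsilon,n^{3/2}\epsilon^2\}$. Since $u\ge1$ and $\sigma\le1$, definition (1) gives
$$
H\ge Au,\qquad H^2\ge Aun\sigma^2,\qquad H\ge A\sigma^2/\epsilon. \tag{6}
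$$
In this proof, write $T_t=X_1+\dots+X_t$, $m_t=\langle\hat g_t,\mu\rangle$ and $t_0=\lceil160\sigma^2/a^2\rceil$. For large $A$, we have $t_0\le n/4$. Each of the following events fails with probability at most $1/40$:

- $\langle T_t,\mu\rangle\ge ta^2/2$ for all $t\ge t_0$, by Doob's inequality for the reverse martingale of sample means.
- $\max_{t\le n}\|T_t-t\mu\|\le\sqrt{40n}$, by Kolmogorov's inequality.
- $|\sum_{t\le n}(f_t-m_t)|\le\sigma\sqrt{40n}$, by Chebyshev's inequality.
- $\sum_{t\le n}(f_t-m_t)^2\le40n\sigma^2$, by Markov's inequality.

Work on their intersection. For $n/2<t\le n$,
$$m_t\ge\frac{na^2/8}{na+\sqrt{40n}}\ge\frac{cH}n.$$
At most $t_0-1$ of the $m_t$ are negative, and all satisfy $|m_t|\le a\le1$. The negative terms therefore sum to at least $-C\sigma^2/\epsilon$.

Let $0\le\lambda\le1/4$. We use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $f_t^2\le2|m_t|+2(f_t-m_t)^2$. For large $A$, (6) gives
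$$
\begin{aligned}
\sum_{t\le n}\log(1+\lambda f_t)
&\ge\lambda\sum_{t\le n}\big(m_t-\tfrac12|m_t|\big)-\lambda\sigma\sqrt{40n}-80\lambda^2n\sigma^2\\
&\ge c_2\lambda H-80\lambda^2n\sigma^2,
\end{aligned}
$$
where $c_2>0$ does not depend on $A$. Choose $\lambda=\min\{1/4,c_2H/(160n\sigma^2)\}$. By (6), the last expression is at least $cAu$, which proves part 1.

For part 2, ONS loses at most $C\log(en)$ relative to this fraction (Theorem A.6). Since $u=\log(1/(\alpha\epsilon))$ and $n\le CAu/\epsilon^2$, the loss is at most $C(u+\log A)$. For large $A$, the log-wealth still exceeds $u_\alpha$. □

### A.2. Proofs for Section 3

*Proof of Theorem 3.1.* Let $\Gamma=\mathbb E[X_1\otimes X_1]$, $\gamma=\|\Gamma\|_{\rm op}$ and $\rho=\|\Gamma\|_{\rm HS}$.

**1.** Under $H_0$, the kernel $\langle x,x'\rangle$ satisfies the conditions of Theorem A.5, with $K_1\le1$, $K_2=\rho$, $K_3\le\sqrt\gamma$ and $K_4=\gamma$. Since $u^{3/2}\sqrt{n\gamma}\le un\gamma+u^2$, we obtain, except with probability $Ce^{-u}$,
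$$U_n\le C(\sqrt u\,n\rho+un\gamma+u^2). \tag{7}$$

For i.i.d. variables $y_i\in[0,M]$, the inequality $e^{-x}\le1-x/2$ on $[0,1]$ and Markov's inequality show that $n\mathbb Ey_1\le2(\sum_iy_i+Mu)$, except with probability $e^{-u}$. Put $R=\sum_{i\le n}\langle X_i,\Gamma X_i\rangle$. We apply this bound three times:

- The variables $\langle e,X_i\rangle^2\le1$, for a top unit eigenvector $e$ of $\Gamma$, give $n\gamma\le2(\Lambda_n+u)$.
- The variables $\langle X_i,\Gamma X_i\rangle\le\gamma$ give $n\rho^2\le2(R+\gamma u)$.
- Conditionally on the first half, the variables $\sum_{i\le n}\langle X_i,X_l\rangle^2\le\Lambda_n$, for $n<l\le2n$, give $nR\le2(V_n+\Lambda_nu)$.

Together these yield $n^2\rho^2\le4V_n+8u(\Lambda_n+u)$. Substituting into (7) and using $u\ge1$, we find
$$U_n\le C(\sqrt{uV_n}+u\Lambda_n+u^2)$$
except with probability $Ce^{-u}$. Replacing $u$ by a constant multiple removes the prefactor and determines $C_*$. A union bound over $j$ gives the level of Algorithm 1.

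**2.** Put $a=\|\mathbb EX_1\|\ge\epsilon/2$. The covariance of $X_1$ has trace at most $1$ and operator norm at most $\sigma^2$, so its Hilbert–Schmidt norm is at most $\sigma$. Hence $\gamma\le\sigma^2+a^2$, $\rho\le\sigma+a^2$, and
$$\mathbb EU_n=n^2a^2,\qquad\operatorname{Var}U_n\le2n^3a^2\sigma^2+n^2\sigma^2.$$
We also have $\mathbb EV_n=n^2\rho^2$, and $u(n\rho)^{2/3}\le\sqrt u\,n\rho+u^2$ by Young's inequality. By Lemma A.4, the right side of (3) thus has expectation at most
$$C(\sqrt u\,n\sigma+un\sigma^2+una^2+u^2).$$
If $n\ge AN(\epsilon,\sigma,u)$, this is at most $Cn^2a^2/A$, and $\operatorname{Var}U_n\le Cn^4a^4/A$. Markov's and Chebyshev's inequalities prove the first claim for large $A$.

Finally, let $u=u_\alpha+\log\log(e/\epsilon)$, and take the least $j$ with $2^j\ge A'N(\epsilon,\sigma,u)$. Then $\log(j(j+1)/\alpha)\le Cu\log A'$. For large $A'$, the first claim therefore applies to the $j$-th check. □

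*Proof of Theorem 3.3.* Write an observation as $Z=(16\sqrt m\,Y,\,16\sqrt{\kappa m}\,W)$, with $Y\in\mathbb R^m$ and $W\in\mathbb R^{\kappa m}$. For a $\kappa m\times m$ matrix $G$, define $q_G$ by
$$W=GY+\zeta,$$
where $Y$ and $\zeta$ are independent standard Gaussian vectors. Give $G$ the prior with independent $\mathcal N(0,1/m)$ entries.

For two independent observations, put $\omega=\langle Y,Y'\rangle-\langle W,W'\rangle/\kappa$. Then
$$
\mathbb E_{q_G}\omega^2=\|I-G^\top G/\kappa\|_F^2+(2\|G\|_F^2+\kappa m)/\kappa^2.
$$
Its prior mean is $(m+1)/\kappa+3m/\kappa\le5m/\kappa$. Let $\mathcal Q$ consist of the laws $q_G$ with $\mathbb E_{q_G}\omega^2\le100m/\kappa$. This family has prior probability at least $0.95$.

To define the target, let $H_j(y)=\|y\|^2/2$ for $y\in\mathbb R^j$ with $\|y\|\le4\sqrt j$, and $H_j(y)=4\sqrt j\|y\|-8j$ otherwise. In the coordinates $(y,w)$, set
$$p(y,w)\propto\exp\{-H_m(y)-H_{\kappa m}(w/\sqrt2)\}.$$
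In the coordinate $Z$, its score has norm at most $1/2$.

Let $\varphi$ be the density of $\mathcal N(0,I_m)\otimes\mathcal N(0,2I_{\kappa m})$. Where both potentials are quadratic, $p=\varphi/J$ for a constant $J\le4$. Indeed, $H_j(y)\ge2\sqrt j\|y\|$ outside the quadratic region, and
$$
(2\pi)^{-j/2}\int e^{-2\sqrt j\|y\|}\,dy=\frac{j!}{(8j)^{j/2}\,\Gamma(j/2+1)}\le(\sqrt e/2)^j\le1.
$$

**1.** Let $\mathcal E=\{|\omega|\le20\sqrt{m/\kappa}\}$. Under every $q\in\mathcal Q$, this event has probability at least $3/4$. We show that it has probability at most $1/4$ under every $p'\in\mathcal P_d$.

Let $s^{(1)}$ and $Z^{(1)}$ denote the first $m$ coordinates of $s_{p'}(Z)$ and of $Z$. The matrix $\mathbb E_{p'}[s^{(1)}s^{(1)\top}]$ has trace at most one. Let $\Pi$ project onto the span of its eigenvectors with eigenvalues at most $2/m$. Its rank $j$ is at least $m/2$. Integrate by parts against the field $\Pi z^{(1)}/(\delta+\|\Pi z^{(1)}\|^2)^{1/2}$, which has norm at most one, and let $\delta\downarrow0$. This gives
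$$\mathbb E_{p'}\|\Pi Z^{(1)}\|^{-1}\le\frac1{j-1}\le\frac4m. \tag{8}$$

Fix $Z'$, and let $e$ be the unit vector along $\Pi Z'^{(1)}$. Every line parallel to $(e,0)$ meets $\mathcal E$ in an interval of length $2h/\|\Pi Z'^{(1)}\|$, where $h=5120\,m^{3/2}/\sqrt\kappa$. On almost every such line, the maximum of $p'$ is at most half its total variation. Integrating over lines,
$$
\mathbb P_{p'}(\mathcal E\mid Z')\le\frac{h\,\mathbb E[\,|\langle s^{(1)},e\rangle|\mid Z']}{\|\Pi Z'^{(1)}\|}\le\frac{h\sqrt{2/m}}{\|\Pi Z'^{(1)}\|}.
$$
By (8), $\mathbb P_{p'}(\mathcal E)\le30720/\sqrt\kappa$. Fix $\kappa$ so that this is at most $1/4$. Constants below may depend on this choice.

For each successive disjoint pair, multiply the wealth by $3$ if $\mathcal E$ occurs and by $1/3$ otherwise. Stop when it reaches $1/\alpha$. Each factor has null mean at most one, so Ville's inequality gives level $\alpha$. Under $q\in\mathcal Q$, each factor has expected logarithm at least $\frac12\log3$. Wald's identity gives $\mathbb E_q\tau\le4\log(3/\alpha)$.

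**2.** We may assume $n\le c_3m$ for a small constant $c_3$. Let $\mathbb Q$ be the law of the data under the Gaussian prior. At time $t$, define
$$
M=\Big(I+\frac1m\sum_{i<t}Y_iY_i^\top\Big)^{-1},\qquad \hat G=\frac1m\sum_{i<t}W_iY_i^\top M,\qquad \nu(y)=1+\frac{y^\top My}m.
$$
By Gaussian conjugacy, $\hat G$ is the posterior mean of $G$. Under the predictive density $r_t$, the vector $Y_t$ is standard Gaussian and $W_t=\hat GY_t+\sqrt{\nu(Y_t)}\,\zeta$, with $\zeta$ an independent standard Gaussian vector.

Since $\mathbb E\|G\|_{\rm op}\le1+\sqrt\kappa$, Doob's inequality shows that, with probability at least $0.95$,
$$\|\hat G\|_{\rm op}\le20(1+\sqrt\kappa) \tag{9}$$
at all times. If (9) fails at time $t$, set $v_t=0$. Otherwise, construct $v_t$ as follows.

Let $P$ and $Q$ project onto the spans of the past $Y_i$ and the past $W_i$, respectively. Then $\hat G=Q\hat GP$ and $0\preceq I-M\preceq P$. Define the $4$-Lipschitz function
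$$
D(y,w)=\|Py\|+\|Qw\|+\big|\|y\|-\sqrt m\big|+\big|\|w\|-\sqrt{2\kappa m}\big|.
$$
Put $\tilde w=w-\hat Gy$. Where $D\le\sqrt m$, we have $1\le\nu\le5$ and
$$
|\nu-2|\le\frac{CD}{\sqrt m},\qquad \|\hat Gy\|+\|\hat G^\top\tilde w\|\le CD,\qquad \big|\|\tilde w\|^2-\kappa m\nu\big|\le CD\sqrt m.
$$
With $\beta=1-2/\nu$, the function $v=\log(r_t/\varphi)$ satisfies
$$
\begin{aligned}
v&=\frac\beta4(\|w\|^2-2\kappa m)+\frac{\kappa m}2\{\beta+\log(1-\beta)\}+\frac{2\langle Qw,\hat Gy\rangle-\|\hat Gy\|^2}{2\nu},\\
\nabla_wv&=\frac\beta2w+\frac{\hat Gy}\nu,\qquad
\nabla_yv=\frac{\hat G^\top\tilde w}\nu+\frac{\|\tilde w\|^2-\kappa m\nu}{m\nu^2}My.
\end{aligned}
$$
Consequently, $|v|\le C_1D^2$ and $\|\nabla v\|\le C_1D$ wherever $D\le\sqrt m$, for a constant $C_1\ge1$.

Given the past, consider $\|PY_t\|$, $\|Q\zeta\|$, $|\|Y_t\|-\sqrt m|$ and $|\|\zeta\|-\sqrt{\kappa m}|$. Each is a $1$-Lipschitz function of a standard Gaussian vector, with mean at most $2\sqrt n$. Each therefore exceeds $6\sqrt n$ with probability at most $e^{-8n}$. If none does, then $|\nu(Y_t)-2|\le C\sqrt{n/m}$, and the triangle inequality gives
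$$D(Y_t,W_t)\le\Delta:=C_2\sqrt n$$
for a constant $C_2\ge4$. For small $c_3$, we have $2\Delta\le\sqrt m$.

Set $L=C_1\Delta^2$ and
$$v_t=\log J+\max\big\{-L,\ \min\{v,\ 3L-2LD/\Delta\}\big\}.$$
This function equals $\log J+v$ where $D\le\Delta$, and it equals $\log J-L$ where $D\ge2\Delta$. It is bounded and $8C_1\Delta$-Lipschitz in $(y,w)$. As a function of $Z$, it is therefore $\eta$-Lipschitz with $\eta=C\sqrt{n/m}\le1/6$.

Since $p=\varphi/J$ on $\{D\le2\Delta\}$, we have $pe^{v_t}=r_t$ on $\{D\le\Delta\}$ and $\int pe^{v_t}\le1+4e^{-L}$. The event $\mathcal G$ of Lemma A.2 thus has probability at least $0.95-4ne^{-8n}\ge0.94$. Also, $\mathbb Q(\tau\le n)\ge0.95/2$ and $4ne^{-L}\le0.01$. Lemma A.2 gives
$$0.4\le\alpha\exp\big(0.01+Cn^{3/2}/\sqrt m\big).$$
Hence $n\ge cm^{1/3}u_\alpha^{2/3}$. □

### A.3. Supporting Lemmas

In the first two lemmas, $p\in\mathcal P_d$ satisfies $\|s_p\|\le1/2$, and $0<\eta\le1/6$. Tests and wealths are evaluated with the scores $s_p$. A history $h$ consists of the seed and $z_1,\dots,z_{t-1}$. "Almost every" refers to the product of the law of the seed and Lebesgue measure. We write $r_v=pe^v/\int pe^v$.

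**Lemma A.1.**

(a) *Let $v$ be real analytic, nonconstant and $\eta$-Lipschitz, with $\int pe^v<\infty$. Every level-$\alpha$ score-based test satisfies $\mathbb P_{r_v}(\tau\le n)\le\alpha e^{6n\eta}$.*

(b) *For every betting test, every $t$ and almost every history $h$, the inequality*
$$\int\mathcal K_t(h,z)\,r_v(z)\,dz\le e^{6\eta}\,\mathcal K_{t-1}(h)$$
*holds simultaneously for all bounded $\eta$-Lipschitz functions $v$.*

*Proof.* Put $\chi=1-3\eta\ge e^{-6\eta}$. Choose a $C^1$ function $\Psi$ with
$$\Psi(x+1)=\Psi(x)+1,\qquad \Psi=0\text{ on }[-\chi/2,\chi/2],\qquad 0\le\Psi'\le1/(2\eta).$$
This is possible because each period leaves an interval of length $3\eta$ in which to rise by one. Note that $|\Psi(x)-x|\le1$.

For $v$ as in (a) and integers $j\ge1$, define
$$p_j\propto p\,e^{\Psi(jv)/j},\qquad A_j=\{z:\operatorname{dist}(jv(z),\mathbb Z)\le\chi/2\}.$$
Since $s_{p_j}=s_p+\Psi'(jv)\nabla v$, we have $p_j\in\mathcal P_d$, and $s_{p_j}=s_p$ on $A_j$. Moreover, $p_j/r_v\to1$ uniformly.

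By analyticity, $\nabla v\ne0$ almost everywhere. The map $(z_i)_{i\le n}\mapsto(v(z_i))_{i\le n}$ therefore preserves absolute continuity of measures. By the Riemann–Lebesgue lemma for bounded periodic functions, $\int_{A_j^n}\phi\to\chi^n\int\phi$ for every integrable $\phi$. Truncating, we obtain for every measurable $f\ge0$ that
$$
\liminf_{j\to\infty}\int_{A_j^n}f\,p_j^{\otimes n}\ge\chi^n\int f\,r_v^{\otimes n}. \tag{10}
$$

(a) Let $f$ be the probability, over the seed, of stopping by time $n$. On $A_j^n$, the targets $p$ and $p_j$ give the test identical inputs. Validity under $p_j$ thus bounds each integral on the left of (10) by $\alpha$.

(b) First fix $v$ as in (a). The supermartingale property under the positive density $p_j$ implies
$$\int_{A_j}\mathcal K_t(h,z)\,p_j(z)\,dz\le\mathcal K_{t-1}(h)$$
for almost every $h$ whose points all lie in $A_j$. Discard the exceptional sets for all $j$. By Dirichlet's simultaneous approximation theorem, the finitely many points of any history lie in $A_j$ for infinitely many $j$. Passing to the limit along these $j$, using (10) with $n=1$, proves the inequality for this $v$.

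For each integer $b$, consider the functions as in (a) with $|v|\le b$, and choose a countable subset that is dense for locally uniform convergence. Outside one null set of histories, the inequality holds for all the chosen functions. Every bounded $\eta$-Lipschitz function is a uniformly bounded, locally uniform limit of chosen functions: use Gaussian smoothing, or add a small sine to a constant. Fatou's lemma, with dominated convergence for the normalizers, completes the proof. □

**Lemma A.2.** *Let $\mathbb Q$ be a law of $(Z_1,\dots,Z_n)$ with conditional densities $r_t$ given the past. Let $v_t$ be predictable, bounded, $\eta$-Lipschitz functions with $\int pe^{v_t}\le1+\delta$, where $\delta\ge0$. Let $\mathcal G$ be the event that $r_t(Z_t)\le p(Z_t)e^{v_t(Z_t)}$ for all $t\le n$. Then every betting test satisfies*
$$\mathbb Q(\{\tau\le n\}\cap\mathcal G)\le\alpha e^{n(\delta+6\eta)}.$$

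*Proof.* Let $\mathcal G_t$ be the event that the first $t$ of these inequalities hold. By Lemma A.1(b), $e^{-t(\delta+6\eta)}\mathcal K_t\mathbb 1_{\mathcal G_t}$ is a nonnegative $\mathbb Q$-supermartingale starting at one. Apply Ville's inequality. □

**Lemma A.3.** *Let $p$ be as in (2), let $q_\theta\propto pe^{\langle\theta,\cdot\rangle}$ with $\|\theta\|^2\le1/8$, and let $Z\sim q_\theta$. For every $1$-Lipschitz $f$,*
$$\|\mathbb EZ\|\le Cd\|\theta\|,\qquad\mathbb E\|Z-\mathbb EZ\|^2\le Cd^2,\qquad\operatorname{Var}f(Z)\le Cd.$$
*Moreover, $\log\int pe^{\langle\theta,\cdot\rangle}=\psi(\|\theta\|^2)$, where $\psi(0)=0$ and $0\le\psi',\psi''\le Cd$ on $[0,1/8]$.*

*Proof.* Put $a=\|\theta\|^2$. Apply the identity $\int_0^\infty e^{-x^2/(2r^2)-r^2/8}\,dr=\sqrt{2\pi}\,e^{-x/2}$ with $x=\sqrt{d^2+\|z\|^2}$. It shows that $Z=R^2\theta+R\zeta$, where $\zeta$ is standard Gaussian and $R>0$ is independent of $\zeta$, with density proportional to $e^{-F}$ for
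$$F(r)=-d\log r+\frac{d^2}{2r^2}+\frac{(1-4a)r^2}8.$$
Here $F''\ge1/8$, and the minimizer $r_0$ satisfies $r_0^2\le16d$. Integration by parts gives
$$1=\mathbb E[(R-r_0)F'(R)]\ge\mathbb E(R-r_0)^2/8,$$
so $\mathbb ER^2\le48d$.

The potential of $(R,\zeta)$ has Hessian at least $I/8$. Hence $\operatorname{Var}\phi(R,\zeta)\le8\,\mathbb E\|\nabla\phi\|^2$ (Brascamp & Lieb, 1976). This yields $\operatorname{Var}R^2\le Cd$ and
$$\operatorname{Var}f(Z)\le8\,\mathbb E\big(\|2R\theta+\zeta\|^2+R^2\big)\le Cd.$$
Summing over the coordinate functions bounds $\mathbb E\|Z-\mathbb EZ\|^2$, and $\mathbb EZ=\theta\,\mathbb ER^2$. Finally, $\psi$ is the cumulant generating function of $R^2/2$ under $a=0$. Thus $\psi'(a)=\mathbb ER^2/2$ and $\psi''(a)=\operatorname{Var}(R^2)/4$. □

**Lemma A.4.** *Let $X_i$ be i.i.d. in the unit ball of a Hilbert space, not necessarily centered. With $\Lambda_n,\gamma,\rho$ as above,*
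$$\mathbb E\Lambda_n\le C\{1+n\gamma+(n\rho)^{2/3}\}.$$

*Proof.* Put $x=\mathbb E\Lambda_n$. The off-diagonal part of the Gram matrix is four times the average of its zero-padded $I\times I^c$ blocks over all $I\subseteq\{1,\dots,n\}$. Each block is distributed as a submatrix of $H=(\langle X_i,X_{n+l}\rangle)_{i,l\le n}$. Hence $x\le1+4\,\mathbb E\|H\|_{\rm op}$.

Let $\mathbb E'$ denote expectation given $X_1,\dots,X_n$. The columns $c_l$ of $H$ are conditionally i.i.d., with $\|c_l\|^2\le\Lambda_n$ and $\|\mathbb E'c_lc_l^\top\|_{\rm op}\le\gamma\Lambda_n$. Bounding the centered part of $\sum_lc_lc_l^\top$ by its Frobenius norm gives
$$\mathbb E'\|H\|_{\rm op}^2\le n\gamma\Lambda_n+\big(n\Lambda_n\,\mathbb E'\|c_1\|^2\big)^{1/2}.$$
Since $\mathbb E\|c_1\|^2=n\rho^2$, Cauchy–Schwarz yields $x\le1+4(n\gamma x+n\rho\sqrt x)^{1/2}$. The claim follows. □

### A.4. Auxiliary Results

**Theorem A.5** (Giné et al., 2000, Theorem 3.3, i.i.d. case). *Let $X_i,X_l'$ be i.i.d. Let $h$ be bounded and symmetric, with $\mathbb Eh(x,X_1)=0$ for all $x$. Put $K_1=\|h\|_\infty$, $K_2^2=\mathbb Eh^2(X_1,X_1')$ and $K_3^2=\sup_x\mathbb Eh^2(x,X_1)$. Let $K_4$ be the norm of the integral operator of $h$ on $L^2$ of the law of $X_1$. For $u\ge1$, except with probability $Ce^{-u}$,*
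$$\Big|\sum_{i,l\le n}h(X_i,X_l')\Big|\le C\big(\sqrt u\,nK_2+unK_4+u^{3/2}\sqrt n\,K_3+u^2K_1\big).$$

**Theorem A.6** (Cutkosky & Orabona, 2018, proof of Theorem 1). *For any $f_1,\dots,f_n\in[-1,1]$, the predictable ONS fractions $\lambda_t\in[-1/2,1/2]$ satisfy*
$$\sum_{t\le n}\log(1+\lambda_tf_t)\ge\max_{|\lambda|\le1/2}\sum_{t\le n}\log(1+\lambda f_t)-C\log(en).$$
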